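# PCA at every tolerance: exact optimality of the error distribution, and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component analysis (PCA) estimates signal directions by the leading eigenvectors of the sample covariance matrix, and the recent SuperPCA method uses the span of several of them as a candidate subspace. We ask whether another subspace of the same dimension, computed from the same Gaussian sample, can meet some error tolerance with higher probability. For a single vector the answer is no. For every covariance matrix, dimension and sample size, the leading sample component has the stochastically smallest angle to the leading population component among all rotation-equivariant estimators, even those that know the population eigenvalues. It is therefore exactly minimax for every increasing loss at once. For subspaces of any dimension, the same holds jointly for all canonical angles when the spikes are equal, for suitably weighted sines when they are unequal, and for all eigenvalues of the Nyström error when the covariance is arbitrary. For unweighted angles the statement is false in general: skipping a leading sample component can reduce a failure probability by an arbitrarily large factor.

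## 1. Introduction

We observe independent vectors $x_1,\dots,x_n\sim\mathcal N(0,K)$ in $\mathbb R^p$, where

$$K=Q\Lambda Q^T,\qquad Q=[u_1,\dots,u_p],\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p),$$

$Q$ is orthogonal and $\lambda_1\ge\dots\ge\lambda_p>0$. The main example is the spiked covariance model

$$K=\sum_{j=1}^k\beta_ju_ju_j^T+\sigma^2I_p,\qquad \beta_1\ge\dots\ge\beta_k>0,\quad k<p. \tag{1.1}$$

Write $X=[x_1,\dots,x_n]$, and let $\hat u_1,\dots,\hat u_p$ be the eigenvectors of $S_n=XX^T/n$, ordered by decreasing eigenvalue.

Haas, Meier, Nakatsukasa and Park [9] showed that the span of $\hat u_1,\dots,\hat u_r$ can contain a signal accurately when no single $\hat u_j$ is close to it. Their algorithms, Rayleigh–Ritz PCA (RR-PCA) and SuperPCA, search inside this candidate subspace. Whatever the subspace misses cannot be recovered later. The relevant quantity is thus the probability that it meets the user's tolerance, which leads to our question:

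> Is the leading sample eigenspace the best candidate at every tolerance, or can another subspace succeed more often?

### 1.1. Motivating examples

Optimality in mean square does not answer this question. Suppose a direction in the plane lies at $+30^\circ$ or $-30^\circ$ from the first axis, with equal odds. The first axis minimizes the mean squared sine, but it is never within $10^\circ$ of the truth. Guessing either possibility succeeds half of the time.

PCA itself can lose. Take $p=4$, rapidly decaying eigenvalues and large $n$, and consider the smaller of the two canonical angles to $\operatorname{span}(u_1,u_2)$. We show that at suitable tolerances $\operatorname{span}(\hat u_1,\hat u_3)$ fails far less often than $\operatorname{span}(\hat u_1,\hat u_2)$. Symmetry alone therefore cannot establish optimality.

### 1.2. Contributions

We prove that the leading sample eigenspace has the best possible error distribution, for every $n$ and $p$, in three settings:

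- for the angles of a single vector or a hyperplane, with arbitrary covariance (Theorem 3.1);
- for weighted sines in model (1.1), and hence for all canonical angles when the spikes are equal, with a candidate subspace of any dimension (Theorem 3.2);
- for the Nyström error, with arbitrary covariance and a candidate subspace of any dimension (Theorem 3.3).

We also show that the general statement for unweighted angles is false (Theorem 3.4). For one signal inside a larger subspace, with arbitrary covariance, we prove optimality only in the limit of small tolerance (Proposition 3.5).

### 1.3. Notation

Put $U_m=[u_1,\dots,u_m]$ and $\hat U_r=[\hat u_1,\dots,\hat u_r]$, where $1\le r<p$. Within a multiple eigenspace of $S_n$, the basis is chosen uniformly at random. We identify a subspace with an orthonormal basis $V$, and write $V_\perp$ for a basis of its complement.

The vectors $\operatorname{eig}(M)$, $\operatorname{sv}(M)$ and $\sin\Theta(U,V)$ list eigenvalues, singular values and sines of canonical angles in decreasing order. The $i$th singular value is $\sigma_i(M)$.

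For random vectors, $Y\preceq Y'$ means that $\mathbb Ef(Y)\le\mathbb Ef(Y')$ for every bounded continuous $f$ that is nondecreasing in each coordinate. Equivalently, the two vectors can be coupled so that $Y\le Y'$ coordinatewise [12, Sec. 3.3]. For scalars, this says that $\mathbb P(Y>\delta)\le\mathbb P(Y'>\delta)$ for every $\delta$.

## 2. Review of related work

### 2.1. Finite sample optimality

Cai, Ma and Wu [6] and Vu and Lei [14] proved minimax lower bounds for principal subspaces that are sharp up to constants in spiked models. Wahl [15] obtained lower bounds for arbitrary spectra, again up to constants. He noted that PCA is exactly minimax for squared Hilbert–Schmidt loss when the spikes are equal, and asked about other spectra. Besson, Dobigeon and Tourneret [4] identified the Bayes rule for that loss under a Bingham posterior.

These results concern mean squared error. Ours compare entire distributions. For one vector they contain exact minimaxity in mean square as a special case.

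### 2.2. Distributions and stochastic domination

Anderson [2] found the limiting law of the sample eigenvectors, and Shimizu and Wang [13] derived the exact joint density of the leading ones. Under a uniform prior on $Q$, the sample eigenbasis is a posterior mode [11]. A mode need not be the centre of the most probable ball of a given radius.

Optimality for all increasing losses at once was studied by Hwang [10]. For a Gaussian mean, Anderson's inequality [1] gives such a result among translation-equivariant estimators. Theorem 3.1 is a counterpart for the leading eigenvector. We know of no earlier result of this kind for a general covariance matrix.

### 2.3. Reflections and isospectral flows

Our proof combines three classical ideas. It moves the subspace along Brockett's double-bracket flow [5]. It pairs each matrix with a reflected copy, as in two-point symmetrization [3]. The reflections are a real form of the Gelfand–Tsetlin torus action [8].

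## 3. Main theoretical results: optimality of the error distribution

Fix $\Lambda$. A *rule* $\hat V$ is any measurable, possibly randomized, choice of an $r$-dimensional subspace based on $X$. It may depend on $\Lambda$. It is *equivariant* if $\hat V(HX)$ has the law of $H\hat V(X)$ for every $X$ and every orthogonal $H$. PCA is equivariant.

In Theorems 3.1–3.3 and Proposition 3.5, the orientation $Q$ is Haar distributed. This gives two conclusions about fixed covariance matrices.

1. The error law of an equivariant rule does not depend on $Q$. Against such a rule, each comparison holds **for every fixed $K$**.
2. For an arbitrary rule, the worst orientation is at least as bad as the average. Whenever PCA has the stochastically smallest error, it is therefore **exactly minimax for every nondecreasing loss**, over any rotation-invariant class of covariance matrices to which the theorem applies.

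Theorems 3.1–3.3 also hold conditionally on $X$. The proofs are in Section 6.

### 3.1. Estimating one signal

**Theorem 3.1.** *Let $n$, $p$ and $\Lambda$ be arbitrary. Every rule $\hat v$ of dimension one satisfies*

$$\mathbb P\big(\sin\theta(u_1,\hat u_1)>\delta\big)\le\mathbb P\big(\sin\theta(u_1,\hat v)>\delta\big)\qquad\text{for all }\delta .$$

*More generally, if $r=1$ or $r=p-1$, every rule satisfies*

$$\big(\|\sin\Theta(U_m,\hat U_r)\|_\infty\big)_{m=1}^{p-1}\ \preceq\ \big(\|\sin\Theta(U_m,\hat V)\|_\infty\big)_{m=1}^{p-1}.$$

No spectral gap is needed, and $n$ may be smaller than $p$. The joint statement also shows that $\hat u_1$ captures the stochastically largest population variance, because a unit vector $v$ satisfies

$$v^TKv=\lambda_1-\sum_{m<p}(\lambda_m-\lambda_{m+1})\sin^2\theta(U_m,v).$$

### 3.2. Estimating multiple signals

In model (1.1), define

$$w_j=\sqrt{\frac{\beta_j}{\beta_j+\sigma^2}},\qquad W=\operatorname{diag}(w_1,\dots,w_k).$$

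Thus $w_j^2$ is the share of the variance along $u_j$ that is due to the signal.

**Theorem 3.2.** *In model (1.1), the following hold for all $n$, $p$, $r$ and every rule $\hat V$.*

*(a) The weighted sines are jointly optimal:*

$$\operatorname{sv}\big((I-\hat U_r\hat U_r^T)U_kW\big)\preceq\operatorname{sv}\big((I-\hat V\hat V^T)U_kW\big).$$

*(b) If $\beta_1=\dots=\beta_k$, then $\sin\Theta(U_k,\hat U_r)\preceq\sin\Theta(U_k,\hat V)$.*

*(c) If $r\ge k$, then for arbitrary strengths*

$$\sin\Theta(U_k,\hat U_r)\preceq\frac{w_1}{w_k}\sin\Theta(U_k,\hat V),\qquad \prod_{i=1}^k\cos\theta_i(U_k,\hat V)\preceq\prod_{i=1}^k\cos\theta_i(U_k,\hat U_r).$$

Part (b) covers every unitarily invariant norm of the sine matrix, including the spectral norm used in [9]. The factor in (c) is at most $\sqrt{1+\sigma^2/\beta_k}$, whatever $n$, $p$ and $r$ are. For the ten strengths $\beta_i=(1000-i^3)/200+1$ with $\sigma=1$ used in [9], it is below $1.31$.

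### 3.3. Arbitrary covariance and arbitrary dimension

Both theorems follow from a statement about the error of the Nyström approximation of $K$ built from $V$:

$$\mathcal E(V)=K-KV(V^TKV)^{-1}V^TK=V_\perp(V_\perp^TK^{-1}V_\perp)^{-1}V_\perp^T. \tag{3.1}$$

This is the conditional covariance of a new observation $x$ given $V^Tx$. It measures what is lost when future data are compressed to the candidate subspace.

**Theorem 3.3.** *Let $n$, $p$, $r$ and $\Lambda$ be arbitrary, and put*

$$\operatorname{err}(V)=\big(\operatorname{eig}\mathcal E(V),\,-\operatorname{eig}\mathcal E(V_\perp)\big).$$

*Every rule satisfies $\operatorname{err}(\hat U_r)\preceq\operatorname{err}(\hat V)$. Moreover, $\operatorname{err}(\operatorname{span}(e^{tS_n}\hat V))$ is stochastically nonincreasing in $t$.*

In particular, PCA minimizes $\mathbb P(\|\mathcal E(\hat V)\|>\delta)$ for every $\delta$ and every unitarily invariant norm.

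### 3.4. Limits of the optimality

The unweighted conclusion of Theorem 3.2(b) does not extend to all spectra. Let $s_2(V)$ be the second largest sine between $U_q$ and $V$.

**Theorem 3.4.** *Let $2\le q\le r\le p-2$, and let*

$$\tilde V=\operatorname{span}\{\hat u_j: j\le r+1,\ j\ne q\}.$$

*For every $L>0$ there are a model (1.1) and a number $\delta>0$ such that, for all large $n$,*

$$\mathbb P\big(s_2(\hat U_r)>\delta/\sqrt n\big)>L\,\mathbb P\big(s_2(\tilde V)>\delta/\sqrt n\big).$$

Among target dimensions $q\le r$, Theorems 3.1 and 3.4 leave one case undecided for general spectra: $q=1$ with $2\le r\le p-2$. There we have a partial result.

**Proposition 3.5.** *If $\lambda_1>\lambda_2$, then for all $n$, $p$, $r$ and every rule,*

$$\lim_{\delta\to0}\frac{\mathbb P(\sin\theta(u_1,\hat V)\le\delta)}{\mathbb P(\sin\theta(u_1,\hat U_r)\le\delta)}\le1 .$$

## 4. Consequences for Rayleigh–Ritz PCA and SuperPCA

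RR-PCA computes a candidate subspace from $n$ samples, projects $N$ new samples onto it, and applies PCA to the projections.

**Corollary 4.1.** *For every fixed $K$:*

1. *The angle between $u_1$ and the leading output of RR-PCA is stochastically at least as large as that of PCA on the pooled $n+N$ samples.*
2. *The angle $\theta(u_1,\hat u_1)$ is stochastically nonincreasing in $n$.*
3. *In model (1.1), this angle is stochastically nondecreasing in $\sigma$.*

*Proof.* RR-PCA is an equivariant rule based on $n+N$ samples. PCA after discarding a sample is also equivariant, as is PCA after adding independent isotropic Gaussian noise. Apply Theorem 3.1 to each. ∎

SuperPCA selects coordinates, so it is not equivariant, but it is still a rule based on $n+N$ data vectors. Averaged over orientations, its leading output cannot beat PCA on those complete vectors at any tolerance. This agrees with [9], where the gains are measured at an equal number of scalar measurements.

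## 5. Conclusion

The leading sample component is optimal at every tolerance for every Gaussian covariance. Larger sample eigenspaces share this property for the Nyström error and for the weighted sines, but not for every function of the canonical angles.

Two questions remain open. The first is whether Proposition 3.5 holds at every tolerance. The second is whether PCA is always optimal for the largest canonical angle, since our counterexample concerns the second largest.

## 6. Proofs of the main results

### 6.1. A reflection inequality

**Lemma 6.1.** *Let $A$ and $B$ be symmetric $p\times p$ matrices, and let $Z=QAQ^T$ with $Q$ Haar distributed. Let $\varphi:\mathbb R^r\times\mathbb R^{p-r}\to\mathbb R$ be continuous, nondecreasing in its first $r$ arguments and nonincreasing in the others. Define*

$$F(V)=\mathbb E\Big[e^{\operatorname{tr}(ZB)}\,\varphi\big(\operatorname{eig}(V^TZV),\operatorname{eig}(V_\perp^TZV_\perp)\big)\Big].$$

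*Then $t\mapsto F(\operatorname{span}(e^{tB}V))$ is nondecreasing. If $V_*$ is spanned by $r$ leading eigenvectors of $B$, then $F(V)\le F(V_*)$ for all $V$.*

*Proof.* **Step 1: reduction to polynomials.** Sorting the arguments within each of the two groups makes $\varphi$ symmetric in each group. It preserves continuity and monotonicity, and leaves $F$ unchanged.

Take a compact interval $J$ whose interior contains the spectrum of $A$. The tensor Bernstein polynomials of $\varphi$ on $J^p$, with equal degree in all variables, converge uniformly to $\varphi$. They inherit its symmetry and its monotonicity on $J^p$. We may therefore assume that $\varphi$ is such a polynomial.

Then $f(M,N)=\varphi(\operatorname{eig}M,\operatorname{eig}N)$ is a polynomial in the traces of powers of $M$ and $N$. Put

$$G=\nabla_Mf,\qquad H=-\nabla_Nf .$$

The matrix $G$ is a polynomial in $M$, and $H$ is a polynomial in $N$, with coefficients that depend only on the two spectra. By Weyl's monotonicity theorem, both are positive semidefinite when the spectra lie in the interior of $J$.

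**Step 2: the derivative.** Since $V$ is arbitrary, it suffices to show that the derivative at $t=0$ is nonnegative. In the basis $[V,V_\perp]$, write

$$Z=\begin{bmatrix}M&Y^T\\Y&N\end{bmatrix},\qquad B=\begin{bmatrix}B_1&C^T\\C&B_2\end{bmatrix}.$$

To first order, the flow moves the bases by $\dot V=V_\perp C$ and $\dot V_\perp=-VC^T$. Hence $\dot M=C^TY+Y^TC$ and $\dot N=-CY^T-YC^T$, which gives

$$\dot F=2\,\mathbb E\big[e^{\operatorname{tr}(ZB)}\operatorname{tr}(C^TYG)\big]+2\,\mathbb E\big[e^{\operatorname{tr}(ZB)}\operatorname{tr}(C^THY)\big]. \tag{6.1}$$

**Step 3: the reflection.** Fix $s>0$, and let $\Pi_s$ be the spectral projector of $G$ onto eigenvalues greater than $s$. It commutes with $M$. Define

$$R(Z)=\begin{bmatrix}I-2\Pi_s&0\\0&I\end{bmatrix},\qquad T(Z)=R(Z)ZR(Z).$$

The map $T$ fixes $M$ and $N$, hence also $\Pi_s$, and replaces $Y$ by $Y(I-2\Pi_s)$. With $D(Z)=\operatorname{tr}(C^TY\Pi_s)$, we obtain

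$$D(T(Z))=-D(Z),\qquad \operatorname{tr}(T(Z)B)=\operatorname{tr}(ZB)-4D(Z). \tag{6.2}$$

Although $R$ depends on $Z$, the map $T$ preserves the law of $Z$. To see this, let $h$ be Haar distributed on $O(r)\times O(p-r)$ and independent of $Z$. Step 1 gives $R(hZh^T)=hR(Z)h^T$, so

$$T(hZh^T)=(hR(Z))\,Z\,(hR(Z))^T.$$

Given $Z$, the matrix $hR(Z)$ is again Haar distributed on this subgroup. Therefore

$$T(Z)\overset d=T(hZh^T)\overset d=hZh^T\overset d=Z.$$

Averaging over $Z$ and $T(Z)$ and using (6.2), we find

$$\mathbb E\big[e^{\operatorname{tr}(ZB)}D\big]=\tfrac12\,\mathbb E\big[e^{\operatorname{tr}(ZB)}D\,(1-e^{-4D})\big]\ge0 .$$

Now $G$ is bounded and $G=\int_0^\infty\Pi_s\,ds$. Integrating in $s$ shows that the first term of (6.1) is nonnegative.

For the second term, use the spectral projectors $\Pi_s'$ of $H$, the reflection $\operatorname{diag}(I,I-2\Pi'_s)$ and $D=\operatorname{tr}(C^T\Pi_s'Y)$. The identities (6.2) and the invariance argument are unchanged. Thus $\dot F\ge0$.

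**Step 4: the maximum.** Suppose the $r$th and $(r+1)$st eigenvalues of $B$ differ. If $V_*^TV$ is invertible, then $\operatorname{span}(e^{tB}V)\to V_*$ as $t\to\infty$, so $F(V)\le F(V_*)$. Such $V$ are dense and $F$ is continuous, so the inequality holds for all $V$. If the two eigenvalues coincide, apply this argument to $B+\varepsilon V_*V_*^T$ and let $\varepsilon\downarrow0$. ∎

### 6.2. Proof of Theorem 3.3

Put $Z=-K^{-1}$. Its eigenvalues are $a_i=-1/\lambda_i$, with $a_1\ge\dots\ge a_p$. Given $X$, the density of $Q$ with respect to Haar measure is proportional to $e^{\operatorname{tr}(ZB)}$, where $B=\tfrac n2S_n$.

Condition also on the randomization of the rule and on the tie-breaking. Then $\hat V$ and $\hat U_r$ are fixed, and $\hat U_r$ is spanned by leading eigenvectors of $B$. Define

$$\xi(V)=\big(-\operatorname{eig}(V^TZV),\ \operatorname{eig}(V_\perp^TZV_\perp)\big).$$

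Lemma 6.1 gives

$$\xi(\hat U_r)\preceq\xi(\hat V), \tag{6.3}$$

and shows that $\xi$ decreases stochastically along the flow. Both statements hold conditionally, and hence unconditionally.

By (3.1), the nonzero eigenvalues of $\mathcal E(V)$ are $-1/\mu$, where $\mu$ runs over the eigenvalues of $V_\perp^TZV_\perp$. The same holds with $V$ and $V_\perp$ exchanged. Since $\mu\mapsto-1/\mu$ is increasing on $(-\infty,0)$, the vector $\operatorname{err}(V)$ is a nondecreasing function of $\xi(V)$. ∎

### 6.3. Proof of Theorem 3.1

Assume first that the $a_i$ are distinct. For a unit vector $y$, let $\mu_1\ge\dots\ge\mu_{p-1}$ be the eigenvalues of $y_\perp^TZy_\perp$. Interlacing places $\mu$ in the box $\prod_l[a_{l+1},a_l]$. The eigenvector–eigenvalue identity [7] states that

$$(u_i^Ty)^2=\gamma_i(\mu):=\frac{\prod_l(a_i-\mu_l)}{\prod_{j\ne i}(a_i-a_j)}.$$

Throughout the box we have $\gamma_i\ge0$, and $\sum_i\gamma_i=1$ by Lagrange interpolation. In the interior,

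$$\frac{\partial\gamma_i}{\partial\mu_l}=-\frac{\gamma_i}{a_i-\mu_l},$$

which is nonpositive for $i\le l$ and nonnegative for $i>l$.

It follows that $\Gamma_m=\sum_{i\le m}\gamma_i$ is nonincreasing in every $\mu_l$. For $m\le l$ this is immediate. For $m>l$, write $\Gamma_m=1-\sum_{i>m}\gamma_i$.

If $r=1$, take $y=V$. The squared sine between $U_m$ and $V$ is then $1-\Gamma_m(\operatorname{eig}(V_\perp^TZV_\perp))$. If $r=p-1$, take $y=V_\perp$. The largest squared sine is then $\Gamma_m(\operatorname{eig}(V^TZV))$. In both cases all $p-1$ errors are nondecreasing functions of $\xi(V)$, so the coupling form of (6.3) proves the claim.

For fixed $X$ and $V$, the posterior expectation of a bounded function of $Q$ is continuous in $\Lambda$. Repeated eigenvalues are therefore covered by a limit. ∎

### 6.4. Proof of Theorem 3.2

In model (1.1), $Z=\sigma^{-2}(U_kW^2U_k^T-I)$. After padding with zeros where needed, (6.3) shows that

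$$\big(-\operatorname{sv}(V^TU_kW),\ \operatorname{sv}(V_\perp^TU_kW)\big)$$

is stochastically smallest for PCA. The second block gives (a). If $W$ is scalar, the first block is a negative multiple of the cosines, which gives (b).

For $r\ge k$, the $k$ sines are $\sigma_i(V_\perp^TU_k)$, and

$$w_k\,\sigma_i(V_\perp^TU_k)\le\sigma_i(V_\perp^TU_kW)\le w_1\,\sigma_i(V_\perp^TU_k).$$

Together with (a), this proves the first claim in (c). The second follows from

$$\prod_{i\le k}\sigma_i(V^TU_kW)=\det W\prod_{i\le k}\cos\theta_i(U_k,V).\qquad ∎$$

### 6.5. Proof of Theorem 3.4

Take $\lambda_i=\varepsilon^{2i}$ with $0<\varepsilon<1$. This is model (1.1) with $k=p-1$ and $\sigma^2=\lambda_p$.

We use Anderson's limit theorem [2] for fixed $p$ and distinct eigenvalues. With a suitable choice of signs, $u_i^T\hat u_j=\delta_{ij}+O_{\mathbb P}(n^{-1/2})$, and the variables $\sqrt n\,u_i^T\hat u_j$ for $i<j$ converge jointly in law to

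$$\Omega_{ij}=\frac{\sqrt{\lambda_i\lambda_j}}{\lambda_i-\lambda_j}\,g_{ij}=\frac{\varepsilon^{j-i}}{1-\varepsilon^{2(j-i)}}\,g_{ij}.$$

Here the $g_{ij}$ are independent standard Gaussians. Define

$$\Omega=(\Omega_{ij})_{i\le q,\ j\ge r+1},\qquad \Omega'=(\Omega_{ij})_{i\le q-1,\ j\ge r+2}.$$

Since $s_2(V)=\sigma_2(U_q^TV_\perp)$, we have $\sqrt n\,s_2(\hat U_r)\Rightarrow\sigma_2(\Omega)$.

For the competitor, $\tilde V_\perp=[\hat u_q,\hat u_{r+2},\dots,\hat u_p]$. Hence $U_q^T\tilde V_\perp=e_qe_1^T+\Delta$ with $\Delta=O_{\mathbb P}(n^{-1/2})$. For any matrix, $\sigma_1\sigma_2$ is the spectral norm of its matrix of $2\times2$ minors. Here the minor with rows $\{i,q\}$ and columns $\{1,j\}$ equals $-\Delta_{ij}+O(\|\Delta\|^2)$, and all other minors are $O(\|\Delta\|^2)$. Since $\sigma_1\to1$, we obtain $\sqrt n\,s_2(\tilde V)\Rightarrow\|\Omega'\|_2$.

Now let $\varepsilon\to0$, and put $d=r-q+1$. The dominant entry of $\Omega$ is $\Omega_{q,r+1}$, of order $\varepsilon^d$. A minor with rows $i,i'$ and columns $j,j'$ has order $\varepsilon^{j+j'-i-i'}$. The dominant minor therefore has rows $q-1,q$ and columns $r+1,r+2$. Almost surely,

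$$\varepsilon^{-d-2}\sigma_2(\Omega)\to|g-\zeta|,\qquad \varepsilon^{-d-2}\|\Omega'\|_2\to|g|,$$

where

$$g=g_{q-1,r+2},\qquad \zeta=\frac{g_{q-1,r+1}\,g_{q,r+2}}{g_{q,r+1}}$$

are independent. For $x\ge1$ and an absolute constant $c>0$,

$$\mathbb P(|g-\zeta|>x)\ge\tfrac12\mathbb P(|\zeta|>x)\ge c/x,\qquad \mathbb P(|g|\ge x)\le2e^{-x^2/2}.$$

Choose $x$ so that $c/x>2Le^{-x^2/2}$. For small enough $\varepsilon$, the number $\delta=x\varepsilon^{d+2}$ then satisfies

$$\mathbb P(\sigma_2(\Omega)>\delta)>L\,\mathbb P(\|\Omega'\|_2\ge\delta).$$

Fix this $\varepsilon$ and let $n\to\infty$. The portmanteau theorem completes the proof. ∎

### 6.6. Proof of Proposition 3.5

Let $d=p-r$, and let $\alpha_1\ge\dots\ge\alpha_r$ be the eigenvalues of $V^TZV$. Define

$$\rho(V)=(a_1-\alpha_1)\left(\frac{\prod_{i=2}^r(a_1-\alpha_i)}{\prod_{i=2}^p(a_1-a_i)}\right)^{1/d}.$$

This is nonincreasing in each $\alpha_i$, so (6.3) gives $\rho(\hat U_r)\preceq\rho(\hat V)$. It suffices to show that, for every rule, $\mathbb P(\rho(\hat V)\le\delta^2)$ and $\mathbb P(\sin\theta(u_1,\hat V)\le\delta)$ are asymptotic to the same positive multiple of $\delta^d$.

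Fix $V$ and work under Haar measure. Write $u_1=\sqrt{1-\|e\|^2}\,v+e$, with $v\in V$ a unit vector and $e\perp V$. Then $\|e\|=\sin\theta(u_1,V)$. Let $R$ be the plane rotation taking $v$ to $u_1$, and put $Z_0=R^TZR$.

Given $u_1$, the matrix $Z_0$ is uniform among matrices with spectrum $a$ and leading eigenvector $v$. Thus $e$ is independent of $(v,Z_0)$. Its density is continuous and positive near $0$.

Restrict $a_1I-Z_0$ to $v^\perp=(V\cap v^\perp)\oplus V^\perp$, and call its blocks $A_{11},A_{12},A_{21},A_{22}$. This matrix has eigenvalues $a_1-a_2,\dots,a_1-a_p$, all positive. Its Schur complement $\Sigma=A_{22}-A_{21}A_{11}^{-1}A_{12}$ satisfies

$$\det A_{11}\det\Sigma=\prod_{i\ge2}(a_1-a_i).$$

The space $R^TV$ is spanned by $V\cap v^\perp$ and $\sqrt{1-\|e\|^2}\,v-e$. Hence $a_1I-V^TZV$ is orthogonally similar to

$$\begin{bmatrix}A_{11}&-A_{12}e\\-e^TA_{21}&e^TA_{22}e\end{bmatrix}.$$

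Its determinant is $(\det A_{11})\,e^T\Sigma e$, and its $r-1$ largest eigenvalues have product $(\det A_{11})(1+O(\|e\|))$. Uniformly in $(v,Z_0)$, therefore,

$$\rho(V)=\frac{e^T\Sigma e}{(\det\Sigma)^{1/d}}\,\big(1+O(\|e\|)\big).$$

We also have $\rho(V)\ge c\|e\|^2$ everywhere, with $c>0$ depending only on $\Lambda$ and $r$. Indeed, $a_1-\alpha_1\ge(a_1-a_2)\|e\|^2$, and $\alpha_i\le a_2$ for $i\ge2$.

The ellipsoid $\{e:e^T\Sigma e\le\delta^2(\det\Sigma)^{1/d}\}$ has the same volume as the ball of radius $\delta$. For fixed $X$, the Gaussian likelihood is positive and continuous in $Z$. Its Haar integrals over $\{\rho(V)\le\delta^2\}$ and $\{\|e\|\le\delta\}$, divided by $\delta^d$, therefore have the same positive limit.

Both events have Haar measure $O(\delta^d)$, uniformly in $V$. The likelihood is bounded, uniformly in $Q$, by an integrable function of $X$. Dominated convergence now allows integration over $X$ and the randomization of the rule. ∎
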